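# What Infinite Neural Operators Can Learn: one rough layer, then smooth ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide Fourier neural operators (∞-FNOs) are Gaussian process priors on operators. We ask whether their posteriors learn PDE solution operators from polynomially many noisy samples. When all layers share one Lipschitz activation, they do not. For every such activation, depth and band-limit, the posterior mean has no algebraic rate for Darcy flow, or even for the Poisson equation. A rough activation, such as ReLU, in any hidden layer after the first makes the posterior fit noise, whatever the target. Smooth activations throughout, such as GELU, make frequencies beyond the band-limit too expensive to represent. This leaves one possible design: a rough first layer followed by smooth ones. We prove that this design can succeed. With ReLU followed by erf, a fixed ∞-FNO prior learns every holomorphic operator at an algebraic rate, even with a single Fourier mode. Bayesian FNOs whose width is a small power of the sample size also attain algebraic rates, with any non-affine Lipschitz activation. For the usual activations, the infinite-width limit therefore costs exponentially many samples.

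## 1 Introduction

Fourier neural operators (FNOs; Li et al., 2021) learn maps between function spaces by alternating band-limited convolutions with point-wise operations. de Souza et al. (2025) showed that FNOs with Gaussian weights converge to function-valued Gaussian processes (GPs) as their width grows. They proposed these limits as regression models for PDE solution operators and as a way to understand the inductive bias of the architecture.

A basic test of an inductive bias is the amount of data it needs. General Lipschitz operators can only be learned at logarithmic rates (Kovachki et al., 2024). Many PDE solution operators are holomorphic, and suitable networks and Gaussian series priors learn them at algebraic rates (Reinhardt et al., 2024; Reinhardt and Zech, 2026). These results do not tell us on which side of this divide the prior of an FNO falls.

In this work, we show that the answer depends on where the non-smooth activations are placed. An ∞-FNO can learn the Poisson or Darcy operator at an algebraic rate only if it has at least two hidden layers, its first activation is rough, and all its other activations are smooth. In particular, every ∞-FNO with a single activation fails. Conversely, ReLU followed by erf learns all holomorphic operators at algebraic rates. Finally, we give logarithmic lower bounds for the usual activations and show that the obstruction disappears at moderate finite width.

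## 2 Background

This section describes the regression problem, the priors, and the classes of targets and activations. Throughout, $c,C>0$ denote constants that may change from line to line, including in exponents. They may depend on the architecture, the input law and the target, but not on the sample size, the width or an accuracy parameter.

### 2.1 Operator regression

Give the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ its uniform probability measure. Let $\mathcal T_N$ be the trigonometric polynomials with frequencies in $\{-N,\dots,N\}^d$. Let $e_1=1,e_2,\dots$ be the real trigonometric orthonormal basis, ordered so that its first $(2N+1)^d$ elements span $\mathcal T_N$. Fix $s>2$. Inputs are random fields
$$f=\sum_{j\ge1}j^{-s}\xi_je_j,\qquad \xi_j\ \text{i.i.d. uniform on }[-1,1].$$
Their law $\mu$ has support $\mathcal F$, which is bounded in $C^1(\mathbb T^d)$. We view an operator $G$ as a function of $z=(f,x)$ and measure errors in $L^2(\nu)$, where $\nu=\mu\otimes dx$.

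We observe independent inputs $f_i\sim\mu$ and outputs
$$Y_i=G_0(f_i)+\dot W_i,\qquad i=1,\dots,n,$$
where the $\dot W_i$ are independent white noises on $L^2(\mathbb T^d)$. For a posterior $\Pi_n$ with mean $\hat G_n$, define
$$\mathcal E_n=\mathbb E\|\hat G_n-G_0\|_\nu^2,\qquad \mathcal R_n=\mathbb E\int\|G-G_0\|_\nu^2\,d\Pi_n(G).$$
Note that $\mathcal E_n\le\mathcal R_n$. A rate is *algebraic* if it is $O(n^{-\alpha})$ for some $\alpha>0$.

### 2.2 Infinite-width Fourier neural operators

**Finite width.** An FNO with $L\ge1$ hidden layers and band-limit $B\ge0$ starts from $v^0(x)=(f(x),p(x))\in\mathbb R^{J_0}$. Here $p$ is a bounded measurable positional encoding, possibly empty. The network computes
$$h^\ell=\mathbf b^\ell+W^\ell v^{\ell-1}+\sum_{j\le(2B+1)^d}R^\ell_j\,(e_j*v^{\ell-1}),\qquad v^\ell=\sigma_\ell(h^\ell),$$
with $J_\ell$ channels in layer $\ell$, and returns the scalar function $h^{L+1}$. All activations are assumed Lipschitz and non-affine.

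The entries of $\mathbf b^\ell$, $W^\ell$ and $R_j^\ell$ are independent centered Gaussians with variances $b_\ell^2$, $w_\ell^2/J_{\ell-1}$ and $r_\ell^2/J_{\ell-1}$. We assume $b_\ell\ge0$ and $w_\ell,r_\ell>0$, except that $r_{L+1}$ may vanish. The model of de Souza et al. (2025) has $b_\ell=0$, empty $p$ and a single activation. We call the architecture *standard* if all $b_\ell>0$ and $p(x)=(\cos x_i,\sin x_i)_{i\le d}$.

**Infinite width.** We write the limiting covariance recursion in terms of Hilbert-valued feature maps. Set $\phi_0=v^0/\sqrt{J_0}$ and
$$\psi_\ell(z)=\Big(b_\ell,\ w_\ell\phi_{\ell-1}(z),\ \big(r_\ell\,(e_j*\phi_{\ell-1}(f,\cdot))(x)\big)_{j\le(2B+1)^d}\Big),\qquad \phi_\ell(z)=\sigma_\ell\big(g(\psi_\ell(z))\big).\tag{1}$$
Here $g$ is an isonormal Gaussian process on the space containing $\psi_\ell$, and $\phi_\ell(z)$ is regarded as an element of $L^2$ of its probability space. The **∞-FNO** is the centered GP with covariance $\langle\psi(z),\psi(z')\rangle$, where $\psi=\psi_{L+1}$.

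By Bessel's inequality, the variances $q_\ell=|\psi_\ell|^2$ are bounded uniformly in $z$ and $B$. Since $e_1=1$, the spatial mean of $\phi_{\ell-1}$ is a component of $\psi_\ell$, up to the factor $r_\ell$.

### 2.3 Holomorphic operators and rough activations

**Definition 2.1.** A real operator $G_0$ on $\mathcal F$ is *holomorphic* if, for some $\delta_0>0$, it extends to a bounded holomorphic map from the $\delta_0$-neighborhood of $\mathcal F$ in $C(\mathbb T^d;\mathbb C)$ into $H^1(\mathbb T^d;\mathbb C)$. It is *finitely smoothing* if, in addition, its derivatives $A_f=DG_0(f)$ satisfy the following, uniformly in $f\in\mathcal F$:

- **(F1)** $\|A_fh\|_{H^1}\le C\|h\|_2$ for every trigonometric polynomial $h$.
- **(F2)** For every $r\ge1$, there is an $r$-dimensional subspace of $\mathcal T_{Cr}$ on which $\|A_fh\|_2\ge(2r)^{-C}\|h\|_2$.

The Poisson and Darcy solution operators are finitely smoothing (Appendix A).

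**Definition 2.2.** Let $\gamma_q=\mathcal N(0,q)$. A Lipschitz activation is *smooth* if it is $C^\infty$ and all its derivatives lie in $L^2(\gamma_1)$. Otherwise it is *rough*.

ReLU, leaky ReLU and ELU are rough. The activations tanh, sigmoid, erf, GELU, SiLU and softplus are smooth. Their derivatives are bounded and holomorphic on a strip, so they satisfy the stronger condition
$$\|\sigma^{(j)}\|_\infty\le C^jj!\qquad\text{for all }j\ge1.\tag{2}$$

## 3 Learning rates of infinite-width neural operators

**Theorem 3.1 (Only a rough layer followed by smooth layers can work).** *Fix an ∞-FNO, with any band-limit and any variances.*

1. *If $\sigma_\ell$ is rough for some $\ell\ge2$, then $\limsup_n n^\alpha\mathcal E_n=\infty$ for every $\alpha>0$ and every $G_0\in L^2(\nu)$, including $G_0=0$.*
2. *If all activations are smooth and $G_0$ is finitely smoothing, then $n^\alpha\mathcal E_n\to\infty$ for every $\alpha>0$.*
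3. *If $L=1$ and $G_0$ is finitely smoothing, then $\inf_n\mathcal E_n>0$.*
4. *Suppose the architecture is standard, $L\ge2$, $\sigma_1=\mathrm{ReLU}$ and $\sigma_2=\dots=\sigma_L=\mathrm{erf}$. Then, for every holomorphic $G_0$, there is $\alpha>0$ with $\mathcal R_n=O(n^{-\alpha})$.*

Parts 1–3 cover every network with a single activation. Hence **no ∞-FNO with a single activation learns the Poisson or Darcy operator at an algebraic rate.**

The prior in part 4 depends on neither $n$ nor $G_0$, and $B=0$ is allowed. Its covariance is computed by the usual recursion, using the closed-form dual kernels of ReLU (Cho and Saul, 2009) and erf (Williams, 1996). The order of the activations matters: by part 1, erf followed by ReLU learns nothing at an algebraic rate.

### 3.1 Risk of a function-valued Gaussian process

The proof rests on two quantities: how many directions the prior leaves uncertain, and how much it charges for approximating the target. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the prior covariance operator $K$ on $L^2(\nu)$. Put $\kappa=\sup|\psi|^2$ and
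$$\mathsf N(t)=\#\{j:\lambda_j\ge t\},\qquad V_n=\sum_j\min(\lambda_j,1/n)=\int_0^{1/n}\mathsf N(t)\,dt,$$
$$\mathsf D(R)=\inf_{|\theta|\le R}\|\langle\theta,\psi\rangle-G_0\|_\nu .$$
The next lemma is proved in Appendix B.1.

**Lemma 3.2 (Risk bounds).** *For every $G_0\in L^2(\nu)$ and $n\ge1$:*

- *(a) $\mathcal E_n\ge\frac1{4n}\mathsf N\big(2(1+\kappa)/n\big)$ and $\mathcal R_n\ge V_n/2$.*
- *(b) $\mathcal E_n\ge\mathsf D(\sqrt n\,\|G_0\|_\nu)^2$.*
- *(c) $\mathcal R_n\le(1+\kappa)^2\inf_R\big(\mathsf D(R)^2+R^2/n\big)+2(1+\kappa)V_n$.*

Thus an algebraic rate holds exactly when both $V_n$ and $\mathsf D(R)$ decay algebraically.

### 3.2 Outline of the proof of Theorem 3.1

The complete proof is in Appendices B.2–B.5.

**Step 1.** The spatial means of the first layer carry infinitely many independent directions of the input. From the second layer on, the pre-activations at two random inputs are therefore very rarely close to parallel. The high Hermite components of a later activation then spread their variance over superpolynomially many directions. If that activation is rough, they have too much variance for $V_n$ to decay algebraically.

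**Step 2.** Smooth activations can be replaced by polynomials of low degree. The derivative of a polynomial FNO is a multiplication operator plus an operator of low rank. Multiplication commutes with modulation by $e^{ivx_1}$, while a finitely smoothing derivative is far from doing so. Hence $\mathsf D(R)$ cannot decay algebraically.

**Step 3.** The first layer escapes Step 1 because $\psi_1$ is finite-dimensional. A ReLU in that layer makes every Fourier coefficient of the input, and every Fourier mode of the output, available at polynomial cost. Later erf layers multiply these features at polynomial cost while keeping the decay of $V_n$ algebraic.

## 4 Common activations and finite width

### 4.1 Logarithmic lower bounds

For the activations used in practice, the failure is exponential.

**Theorem 4.1.** *The following hold for ∞-FNOs and $n\ge2$.*

- *(a) Suppose the architecture is standard and $\sigma_1=\sigma_2=\mathrm{ReLU}$. For every $G_0\in L^2(\nu)$, we have $\mathcal R_n\ge c(\log n)^{-C}$. Moreover, $\mathcal E_n\ge(\log n)^{-C}$ for infinitely many $n$.*
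- *(b) Suppose all activations satisfy (2) and $G_0$ is finitely smoothing. Then $\mathcal E_n\ge c(B+\log n)^{-C}$, with constants independent of $B$.*

In both cases, for a fixed prior, reaching $\mathcal R_n\le\varepsilon$ takes at least $\exp(c\varepsilon^{-c})$ samples as $\varepsilon\to0$. Part (b) also shows that adding modes can give an algebraic rate only if $B$ grows at least as a power of $n$. The proof is in Appendix B.6.

### 4.2 Finite-width Bayesian neural operators

Now let all hidden layers have width $J$. Write each parameter as its prior standard deviation times a standard Gaussian, and condition these Gaussians to lie in $[-J,J]$. The discarded prior mass tends to zero as $J\to\infty$, so this conditioning does not affect the wide limit.

**Theorem 4.2 (Finite width restores algebraic rates).** *Take a standard architecture with any $L\ge2$, any $B\ge0$ and any Lipschitz non-affine activations. There is $\gamma_0>0$ with the following property. If $0<\gamma<\gamma_0$, $J=\lceil n^\gamma\rceil$ and $G_0$ is holomorphic, then $\mathcal R_n=O(n^{-\alpha})$ for some $\alpha>0$.*

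The proof is in Appendix B.7. Together, Theorems 4.1 and 4.2 separate a deep ReLU, GELU or tanh Bayesian FNO exponentially from its own infinite-width limit. The separation already occurs for one fixed linear target, the Poisson solution operator.

## 5 Related works

**Infinite limits of neural operators.** The GP limit of wide networks goes back to Neal (1995), and its description through Hermite expansions to Daniely et al. (2016). The priors studied here are due to de Souza et al. (2025); Oliveira et al. (2025) obtain a related limit. Nguyen and Mücke (2026) and Shi et al. (2026) prove rates for operator learning in kernel regimes, with tuned regularization and assumptions that relate the target to the kernel. We instead determine how the FNO covariance behaves on concrete PDEs.

**Rates for operator learning.** The closest statistical result is that of Reinhardt and Zech (2026). In the same noise model, they prove algebraic rates for holomorphic targets under Gaussian priors that are diagonal in a prescribed orthonormal basis. For an ∞-FNO, the architecture determines the basis and the spectrum. Reinhardt et al. (2024) treat empirical risk minimization over encoder–decoder networks, and Chandramoorthy et al. (2026) treat it over FNOs that emulate spectral methods. The lower bounds of Kovachki et al. (2024) are worst-case over large classes, whereas ours hold for individual targets that other methods learn efficiently.

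Our upper bounds use two existing ideas. One is that spatial averages suffice to encode an input function (Lanthaler et al., 2023). The other is sparse polynomial approximation of holomorphic maps (Cohen and DeVore, 2015).

**Limitations of Gaussian priors.** The balance between prior spread and approximation cost is classical (van der Vaart and van Zanten, 2008; Castillo, 2008). Van der Vaart and van Zanten (2011) show that an overly smooth prior can give logarithmic rates in finite dimensions, where a Matérn prior repairs the problem. In our setting, the analogous repair of using ReLU everywhere also fails. Giordano et al. (2022) prove polynomial suboptimality of GPs on compositional classes, and Aitchison (2020) argues that infinite width loses the benefit of representation learning.

## 6 Discussion

An FNO asks its activations to do two jobs. They create the spatial frequencies that the convolutions omit, which calls for roughness. They also combine infinitely many global features of the input, which calls for smoothness. At infinite width, no single activation does both at an algebraic rate. Giving the two jobs to different layers resolves the conflict, and so does keeping the width moderate.

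**Limitations.** The lower bounds concern noisy data, infinite-dimensional inputs and variances that are fixed as $n$ grows. They do not cover sample-dependent rescaling or empirical Bayes. The exponents in the upper bounds are not optimized. The rough-then-smooth pattern is necessary and is realized by ReLU and erf, but we do not claim that every such pattern suffices. Theorem 4.2 concerns the exact posterior and does not address the cost of sampling it.

## A Elliptic solution operators

**Poisson equation.** The map $G_0(f)=(-\Delta)^{-1}(f-\int f)$ is a Fourier multiplier with symbol $|k|^{-2}$ for $k\ne0$. All conditions of Definition 2.1 follow at once.

**Darcy flow.** Fix a smooth nonzero source $\varrho$ of mean zero, and put $\mathcal L_f=-\operatorname{div}(e^f\nabla\,\cdot\,)$. Let $G_0(f)=u$ be the mean-zero solution of $\mathcal L_fu=\varrho$. Holomorphy follows from the complex Lax–Milgram lemma. Differentiating the equation gives
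$$\mathcal L_fA_fh=\operatorname{div}(he^f\nabla u).$$
Since $\mathcal F$ is bounded in $C^1$, elliptic regularity bounds $\|\nabla u\|_\infty$ uniformly. The energy estimate then gives (F1).

For real $h\in\mathcal T_N$, integration by parts gives
$$\langle A_fh,\mathcal L_fh\rangle=-\tfrac12\int e^f\nabla u\cdot\nabla(h^2)=-\tfrac12\int\varrho h^2 .$$
The form $\int\varrho h^2$ on $\mathcal T_N$ has operator norm at most $\|\varrho\|_\infty$. Its squared Hilbert–Schmidt norm is $\sum_{k,k'}|\hat\varrho(k-k')|^2\ge cN^d$ for large $N$. It therefore has at least $cN^d$ eigenvalues of one sign with modulus at least $c$. On the span of their eigenvectors,
$$c\|h\|_2^2\le\|A_fh\|_2\,\|\mathcal L_fh\|_2\le CN^2\|A_fh\|_2\,\|h\|_2 .$$
This proves (F2).

## B Proofs

### B.1 Risk bounds

*Proof of Lemma 3.2.* Define $\Psi_i\theta=\langle\theta,\psi(f_i,\cdot)\rangle\in L^2(\mathbb T^d)$, so that $\|\Psi_i\|^2\le\kappa$. Put
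$$\Sigma=\mathbb E\,\Psi_1^*\Psi_1,\qquad\Sigma_n=\sum_{i\le n}\Psi_i^*\Psi_i,\qquad P_n=(I+\Sigma_n)^{-1}.$$
The nonzero eigenvalues of $\Sigma$ are those of $K$. Let $u_j$ be corresponding unit eigenvectors.

Gaussian conditioning gives $\hat G_n=\langle\theta_n+P_nZ,\psi\rangle$, where
$$\theta_n=P_n\sum_{i\le n}\Psi_i^*G_0(f_i),\qquad Z\mid f_1,\dots,f_n\sim\mathcal N(0,\Sigma_n).$$
It also gives $\mathcal R_n=\mathcal E_n+\mathbb E\operatorname{tr}(\Sigma P_n)$.

(a) Two applications of Jensen's inequality give
$$\mathbb E\langle u_j,P_nu_j\rangle\ge(1+n\lambda_j)^{-1}.\tag{3}$$
Hence $\mathcal R_n\ge\sum_j\lambda_j/(1+n\lambda_j)\ge V_n/2$. This is the bound of Opper and Vivarelli (1998).

For the posterior mean, use the inequality $(1+x)^{-1}\le(1-x/t)^2+x/t^2$, valid for $x\ge0$ and $t>0$. With $t=n\lambda_j$, it gives
$$\mathbb E\langle u_j,P_nu_j\rangle\le\mathbb E\Big|u_j-\frac{\Sigma_nu_j}{n\lambda_j}\Big|^2+\frac1{n\lambda_j}\le\frac{\kappa+1}{n\lambda_j}.$$
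The last step uses independence and $\mathbb E|\Psi_1^*\Psi_1u_j|^2\le\kappa\lambda_j$.

Let $X_j$ be the coordinates of $\hat G_n-G_0$ along the orthonormal functions $\lambda_j^{-1/2}\langle u_j,\psi\rangle$. Put $Z_j=\lambda_j^{-1/2}\langle u_j,Z\rangle$. Then $\mathbb EZ_j^2=n$ and
$$\mathbb EX_jZ_j=1-\mathbb E\langle u_j,P_nu_j\rangle .$$
The right side is at least $1/2$ when $\lambda_j\ge2(1+\kappa)/n$. For each such $j$, Cauchy–Schwarz gives $\mathbb EX_j^2\ge1/(4n)$. Summing over these $j$ proves (a).

(b) The vector $\theta_n$ minimizes $\sum_i\|G_0(f_i)-\Psi_i\theta\|_2^2+|\theta|^2$. Comparison with $\theta=0$ gives $|\mathbb E\theta_n|^2\le n\|G_0\|_\nu^2$. Since $\mathbb E\hat G_n=\langle\mathbb E\theta_n,\psi\rangle$, Jensen's inequality proves (b).

(c) We use a leave-one-out argument, as in Mourtada and Rosasco (2022). Let $y=G_0(f_{n+1})-\Psi_{n+1}\theta_{n+1}$. The normal equations give $\theta_{n+1}-\theta_n=P_n\Psi_{n+1}^*y$, so
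$$\|G_0(f_{n+1})-\Psi_{n+1}\theta_n\|_2\le(1+\kappa)\|y\|_2 .$$
Exchangeability and the minimizing property of $\theta_{n+1}$ give $\mathbb E\|y\|_2^2\le\mathsf D(R)^2+R^2/(n+1)$ for every $R$. This bounds the error of $\langle\theta_n,\psi\rangle$.

The noise contributes $\mathbb E\operatorname{tr}(\Sigma P_n\Sigma_nP_n)\le\mathbb E\operatorname{tr}(\Sigma P_n)$. Finally, $P_n\preceq(1+\kappa)P_{n+1}$, exchangeability and (3) give
$$\mathbb E\operatorname{tr}(\Sigma P_n)=\mathbb E\operatorname{tr}(\Psi_{n+1}^*\Psi_{n+1}P_n)\le\frac{1+\kappa}{n+1}\,\mathbb E\operatorname{tr}(I-P_{n+1})\le(1+\kappa)V_n .\qquad\square$$

### B.2 Hermite expansions

Let $a_m(q)$ be the coefficients of $t\mapsto\sigma(\sqrt q\,t)$ in the orthonormal Hermite basis of $L^2(\gamma_1)$. Define
$$\tilde a_m(q)=q^{-m/2}a_m(q),\qquad\tau_M(q)=\sum_{m\ge M}a_m(q)^2 .$$
We use three standard facts.

- Each $a_m$ is $C^\infty$ on $(0,\infty)$. For each $q>0$, infinitely many $a_m(q)$ are nonzero, because a Lipschitz non-affine function is not a polynomial.
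- The $m$-th Wiener chaos component of $\sigma(g(\psi))$ is isometrically identified with $\tilde a_m(|\psi|^2)\,\psi^{\otimes m}$.
- The tail $\tau_M(q)$ is the squared $L^2(\gamma_q)$ distance from $\sigma$ to polynomials of degree below $M$. Comparing densities gives $\tau_M(q_0)\le\sqrt{q/q_0}\,\tau_M(q)$ for $q_0\le q$.

**Lemma B.1.** *Let $\sigma$ be Lipschitz and $q>0$. Then $\sigma$ is smooth if and only if $\tau_M(q)$ decays faster than every power of $M$.*

*The $H^1(\gamma_q)$ distance from $\sigma$ to polynomials of degree at most $M$ tends to zero. It decays faster than every power if $\sigma$ is smooth, and it is $O(e^{-c\sqrt M})$ under (2).*

*Proof.* For weak derivatives,
$$q^j\|\sigma^{(j)}\|^2_{L^2(\gamma_q)}=\sum_m m(m-1)\cdots(m-j+1)\,a_m(q)^2,\tag{4}$$
where either side is finite exactly when the other is. Thus $\tau_M(q)$ decays faster than every power exactly when all derivatives lie in $L^2(\gamma_q)$.

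This last property does not depend on $q$. Suppose it holds for $q$. On $I=[t,t+1]$, we have $\|\sigma\|_{L^2(I)}\le C(1+|t|)$ and $\|\sigma^{(N)}\|_{L^2(I)}\le C_Ne^{(|t|+1)^2/(4q)}$. Sobolev interpolation gives
$$\|\sigma^{(j)}\|_{L^2(I)}\le C_N(1+|t|)\,e^{j(|t|+1)^2/(4qN)}\qquad(j\le N).$$
For any $q'>0$, take $N>jq'/q$ and sum over integers $t$. This shows $\sigma^{(j)}\in L^2(\gamma_{q'})$.

The claims about $H^1(\gamma_q)$ follow from (4) by truncating the Hermite series. Under (2), the squared error is at most $CM(Cj^2/M)^j$ for $1\le j\le M/2$, and we take $j=\lfloor c\sqrt M\rfloor$. $\square$

### B.3 A rough activation after the first layer

*Proof of Theorem 3.1, part 1.* Fix $\ell\ge2$. On $\mathcal Z_0=\{z:\xi_1\ge1/2\}$, the variance $q_1$ is bounded below, because $\psi_1$ contains a nonzero multiple of $\xi_1=\int f$. Also $q_{i+1}\ge w_{i+1}^2\|\sigma_i\|^2_{L^2(\gamma_{q_i})}$. Hence there is $q_0>0$ such that all $q_i$ lie in $[q_0,C]$ on $\mathcal Z_0$.

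**Each layer retains the previous one.** We claim that every subset of $\mathcal Z_0$ of positive measure contains a set $\mathcal S$ of positive measure on which
$$T_i\psi_{i+1}(z)=s_i(z)\psi_i(z),\qquad c\le|s_i(z)|\le C,\qquad 1\le i\le L,\tag{5}$$
for bounded linear maps $T_i$ and scalar functions $s_i$.

To see this, project $\phi_i$ onto its $m$-th chaos and contract $m-1$ factors with a vector $\theta$ from a fixed orthonormal basis. The result is
$$\tilde a_m(q_i)\,\langle\theta,\psi_i\rangle^{m-1}\psi_i,$$
with $\tilde a_m$ computed from $\sigma_i$. At each $z\in\mathcal Z_0$, the scalar factor is nonzero for some $m\ge1$ and some $\theta$. There are countably many choices, so one choice keeps the factor bounded away from zero on a subset of positive measure. Repeating this for each $i$ proves the claim.

**The first-layer means have infinitely many directions.** Fix $k\ge2$. Constants in the rest of this proof may depend on $k$, but $q_0$ does not. We construct a set $U\subset\{\xi_1\ge1/2\}$ with $\mu(U)>0$ and a map $F:U\to\mathbb R^k$ such that
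$$\sup_{y\in\mathbb R^k}\mu\{f\in U:|F(f)-y|\le\delta\}\le C\delta^k .\tag{6}$$
The map $F$ will be a bounded linear function of $\int\phi_1(f,x)\,dx$, and hence of $\psi_2(z)$.

Let $f_0$ have $\xi_1=3/4$, $\xi_2=1/2$ and all other coordinates zero. Its level sets are null. Compute $\tilde a_m$ from $\sigma_1$. By countability, there is $m\ge k+(2B+1)^d$ such that $\tilde a_m(q_1(f_0,x))\ne0$ on a set of $x$ of positive measure.

For a polynomial $P(u)=\sum_{i\le m}c_iu^i$, define
$$F_P(f)=\int\tilde a_m(q_1(f,x))\sum_{i\le m}c_i\,(4\xi_1/3)^{m-i}f(x)^i\,dx .$$
The sum is a homogeneous polynomial of degree $m$ in $\psi_1$. So $F_P$ is a bounded linear functional of $\int\phi_1\,dx$. It is also $C^1$ near $f_0$ in the uniform norm.

Put $w=w_1^2/J_0$. Then $q_1(f,x)-wf(x)^2$ depends only on $x$ and on the projection of $f$ onto $\mathcal T_B$. For $h\perp\mathcal T_B$, we therefore have $DF_P(f_0)h=\int\Gamma_Ph$, where
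$$\Gamma_P=\tilde a_m(q_1)P'(f_0)+2wf_0\,\tilde a_m'(q_1)P(f_0).$$
If $\Gamma_P=\Gamma_Q=0$, then $\tilde a_m(q_1)\,(P'Q-PQ')(f_0)=0$ almost everywhere. The Wronskian $P'Q-PQ'$ then has infinitely many zeros, so $P$ and $Q$ are linearly dependent.

Thus the $\Gamma_P$ span a space of dimension at least $m$. Their projections onto $\mathcal T_B^\perp$ span a space of dimension at least $k$. We can therefore choose $F=(F_{P_1},\dots,F_{P_k})$ and $k$ coordinates $\xi_j$ in which the Jacobian of $F$ at $f_0$ is invertible.

Let $U$ be the intersection of $\mathcal F$ with a small uniform ball about $f_0$. It has positive measure. With all other coordinates fixed, each slice of $U$ is convex, and the Jacobian on it stays close to its value at $f_0$. Hence $|F(\xi)-F(\xi')|\ge c|\xi-\xi'|$ on each slice. Fubini's theorem gives (6).

**Pre-activations are rarely close to parallel.** Choose $\mathcal S\subset U\times\mathbb T^d$ satisfying (5). Let $\rho(z,z')$ be the cosine of the angle between $\psi_\ell(z)$ and $\psi_\ell(z')$.

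Suppose $z,z'\in\mathcal S$ and $1-\rho^2\le\delta^2\le1$. Then $|\psi_\ell(z)-t\psi_\ell(z')|\le C\delta$ for some $|t|\le C$. Applying (5) down to layer 2 gives $|F(f)-t'F(f')|\le C\delta$ for some $|t'|\le C$. For fixed $z'$, this confines $F(f)$ to $C/\delta$ balls of radius $C\delta$. By (6), such pairs have measure at most $C\delta^{k-1}$. Since $\rho^{2M}\le e^{-M(1-\rho^2)}$,
$$\iint_{\mathcal S\times\mathcal S}\rho^{2M}\,d\nu\,d\nu\le CM^{-(k-1)/2}.\tag{7}$$

**The Hermite tail forces slow spectral decay.** From now on, compute $a_m$ and $\tau_M$ from $\sigma_\ell$. The projection of $\phi_\ell$ onto chaoses of order at least $M$ has kernel
$$t_M(z,z')=\sum_{m\ge M}a_m(q_\ell(z))\,a_m(q_\ell(z'))\,\rho(z,z')^m .$$
On $\mathcal S$, we have $t_M(z,z)\ge c\tau_M(q_0)$ and $|t_M|\le C|\rho|^M$. Let $\lambda_j'$ be the eigenvalues of this kernel on $L^2(\mathcal S,\nu)$.

By (5), $\phi_\ell$ is a bounded linear image of $\psi_{L+1}$ on $\mathcal S$, up to a bounded scalar factor. The min–max principle gives $\lambda'_j\le C\lambda_j$, uniformly in $M$. Since $\min(x,1/n)\ge x-nx^2$ for $x\ge0$,
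$$CV_n\ge\sum_j\lambda_j'-n\sum_j(\lambda_j')^2\ge c\,\tau_M(q_0)-Cn\iint_{\mathcal S\times\mathcal S}\rho^{2M}\,d\nu\,d\nu .\tag{8}$$

Suppose $\mathcal E_n=O(n^{-\alpha})$ for some $G_0$ and some $\alpha\in(0,1)$. Lemma 3.2(a) gives $\mathsf N(t)=O(t^{\alpha-1})$ as $t\to0$, and so $V_n=O(n^{-\alpha})$. Taking $n=\lceil M^{(k-1)/4}\rceil$ in (7) and (8) gives
$$\tau_M(q_0)=O\big(M^{-\alpha(k-1)/4}\big).$$
As $k$ is arbitrary, Lemma B.1 shows that $\sigma_\ell$ is smooth. This proves part 1. $\square$

### B.4 Smooth activations and shallow networks

For an integer $\Delta\ge1$, let $\mathcal A_\Delta$ be the linear span of the operators
$$(f,x)\mapsto a(f)\,P\big(f(x),p(x),\cos x,\sin x\big).$$
Here $P$ is a monomial of degree at most $\Delta$, $a$ is a continuous polynomial functional on $C(\mathbb T^d)$, and the product has degree at most $\Delta$ in $f$. Cosine and sine act coordinate-wise.

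We have $\mathcal A_\Delta\mathcal A_{\Delta'}\subset\mathcal A_{\Delta+\Delta'}$. Convolution with an element of $\mathcal T_B$ preserves $\mathcal A_\Delta$ when $\Delta\ge dB$. By the product rule, each $G\in\mathcal A_\Delta$ satisfies
$$DG(f)h=m_f\,h+R_fh,\qquad m_f\in L^\infty(\mathbb T^d),\qquad\operatorname{rank}R_f\le r_0:=(\Delta+1)^{J_0+2d}.\tag{9}$$
Indeed, the terms in which the derivative falls on $a$ take values in the span of the monomials $P$.

**Lemma B.2.** *If $G_0$ is finitely smoothing, then $\operatorname{dist}_{L^2(\nu)}(G_0,\mathcal A_\Delta)\ge c\Delta^{-C}$.*

*Proof.* Let $G\in\mathcal A_\Delta$ and $\varepsilon=\|G-G_0\|_\nu$.

As a function of one coordinate $\xi_j$, the operator $G$ is a polynomial of degree at most $\Delta$. The operator $G_0$ is bounded and holomorphic on a fixed complex neighborhood of $[-1,1]$, uniformly in $j$ and in the other coordinates. It is therefore within $Ce^{-c\Delta}$ of such a polynomial in $C^1([-1,1];L^2)$.

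The $L^2$ Markov inequality $\|Q'\|_{L^2[-1,1]}\le C\Delta^2\|Q\|_{L^2[-1,1]}$ holds for Hilbert-valued polynomials of degree at most $\Delta$. It gives
$$\|\partial_{\xi_j}(G-G_0)\|_\nu\le C\Delta^2(\varepsilon+e^{-c\Delta}).$$
Now $\partial_{\xi_j}G=j^{-s}DG(f)e_j$. Summing over $j\le(2N+1)^d$ and averaging, we find, for each $N\ge1$, an $f\in\mathcal F$ with
$$\|(DG(f)-A_f)|_{\mathcal T_N}\|\le\delta:=CN^C\Delta^2(\varepsilon+e^{-c\Delta}).$$

Put $r=2r_0+1$, and let $t=(2r)^{-C}$ be the lower bound in (F2). Let $\chi=e^{ivx_1}$ for a positive integer $v$, and take $N\ge Cr+v$. Complexify the subspace in (F2). By counting dimensions, it contains a unit vector $h$ with $R_fh=R_f(\chi h)=0$.

By (9), both $A_fh$ and $\bar\chi A_f(\chi h)$ are within $\delta$ of $m_fh$. By (F1), the part of $A_fh$ at frequencies $|k_1|\ge v/2$ has norm at most $C/v$. The same bound holds for the part of $\bar\chi A_f(\chi h)$ at frequencies $|k_1|<v/2$. Therefore
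$$t\le\|A_fh\|_2\le2\delta+C/v .$$
Choose $v=\lceil2C/t\rceil$, which allows $N\le C\Delta^C$. Then $\delta\ge t/4$, so $\varepsilon+e^{-c\Delta}\ge c\Delta^{-C}$. This proves the lemma for large $\Delta$. The remaining cases follow because the spaces $\mathcal A_\Delta$ are nested. $\square$

Fix $q^*\ge1+\sup q_\ell$, independent of $B$. Let $\eta_M$ be the largest $H^1(\gamma_{q^*})$ distance from any $\sigma_\ell$ to polynomials of degree at most $M$. Put
$$\varepsilon_M=(B+1)^d\,\eta_M^{\,2^{-L}} .$$
Let $\tilde\psi_\ell$ be defined by (1), with each activation replaced by its best polynomial approximant $P_\ell$.

**Lemma B.3.** *Suppose $\varepsilon_M\le c$ and $|\theta|\le R$. Then $\langle\theta,\psi\rangle$ is within $CR\varepsilon_M$ in $L^2(\nu)$ of a linear functional of $\tilde\psi_{L+1}$. All such functionals lie in $\mathcal A_{(1+dB)M^L}$. The constants do not depend on $B$.*

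*Proof.* The coordinates of $\psi_1$ lie in $\mathcal A_{1+dB}$. Suppose $\tilde\psi_\ell$ is finite-dimensional with coordinates in $\mathcal A_\Delta$. Expanding $P_\ell(g(\tilde\psi_\ell))$ in Hermite polynomials of $g$ shows that $\tilde\psi_{\ell+1}$ is finite-dimensional with coordinates in $\mathcal A_{M\Delta}$. Induction proves the second claim.

Next, $\|\sigma_\ell-P_\ell\|_{L^2(\gamma_q)}\le C\eta_M$ uniformly in $q\in[0,q^*]$. On $[-1,1]$ this follows from Sobolev embedding. Outside $[-1,1]$, the density of $\gamma_q$ is at most $C$ times that of $\gamma_{q^*}$.

Let $\delta_\ell$ be the uniform distance between the kernels of $\psi_\ell$ and $\tilde\psi_\ell$, so that $\delta_1=0$. Recall that positive operators satisfy
$$\|A^{1/2}-\tilde A^{1/2}\|\le\|A-\tilde A\|^{1/2}.\tag{10}$$
If $\delta_\ell\le1$, then (10) couples the two bivariate Gaussian pre-activations within $C\sqrt{\delta_\ell}$ in $L^2$. We apply the Lipschitz bound for $\sigma_\ell$, replace $\sigma_\ell$ by $P_\ell$, and then apply the linear layer. This gives
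$$\delta_{\ell+1}\le C(B+1)^d\big(\sqrt{\delta_\ell}+\eta_M\big).$$
By induction, $\delta_{\ell+1}\le C(B+1)^{2d}\eta_M^{2^{1-\ell}}\le C\varepsilon_M^2\le1$.

The two covariance operators therefore satisfy $\|K^{1/2}-\tilde K^{1/2}\|\le C\varepsilon_M$, again by (10). By polar decomposition, $\langle\theta,\psi\rangle=K^{1/2}u$ with $\|u\|_\nu\le R$. The function $\tilde K^{1/2}u$ is the required approximant. $\square$

*Proof of Theorem 3.1, part 2.* Lemmas 3.2(b), B.2 and B.3 give
$$\sqrt{\mathcal E_n}\ge c\big((B+1)M\big)^{-C}-C\sqrt n\,\varepsilon_M\qquad\text{whenever }\varepsilon_M\le c.\tag{11}$$
By Lemma B.1, $\varepsilon_M$ decays faster than every power of $M$. Take $M=\lceil n^u\rceil$ for any $u>0$. Then $\mathcal E_n\ge cn^{-2Cu}$ for large $n$. The exponent $C$ does not depend on $u$, so part 2 follows. $\square$

*Proof of Theorem 3.1, part 3.* Suppose $\inf_n\mathcal E_n=0$. Since $\eta_M\to0$, Lemmas 3.2(b) and B.3 show that $G_0$ is an $L^2(\nu)$ limit of linear functionals $G$ of the maps $\tilde\psi_2$.

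Each such $G$ is a polynomial in $\psi_1(f,x)$ plus a $\mathcal T_B$-valued polynomial operator. For $h\perp\mathcal T_B$, it follows that $DG(f)h\in m_fh+\mathcal T_B$. Writing $\chi_k=e^{ik\cdot x}$, we get
$$\langle DG(f)\chi_k,\chi_{k'}\rangle=\langle DG(f)\chi_{k+v},\chi_{k'+v}\rangle$$
whenever all four frequencies lie outside the band.

This is a linear identity with constant coefficients among finitely many partial derivatives in $\xi$. Integrate it by parts against smooth compactly supported functions of finitely many coordinates. It then passes to the limit $G_0$, for which it holds at every $f\in\mathcal F$ by continuity.

As $|v|\to\infty$, the right side for $G_0$ tends to zero by (F1). Hence $A_f\chi_k\in\mathcal T_B$ for every $k$ outside the band. So $A_f$ has finite rank, contradicting (F2). $\square$

### B.5 ReLU followed by erf

The first lemma is a version of a standard approximation result (Cohen and DeVore, 2015). We include the proof because we need bounds on the individual terms. From here on, $0<\varepsilon<1/2$.

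**Lemma B.4.** *Let $G_0$ be holomorphic. There is a finite sum*
$$G_\varepsilon(f)(x)=\sum_{(\beta,i)}c_{\beta,i}\,\xi^\beta e_i(x)\qquad\text{with}\qquad\sup_{f\in\mathcal F}\|G_\varepsilon(f)-G_0(f)\|_2\le\varepsilon .$$
*The number of terms is at most $\varepsilon^{-C}$. In each term, $|c_{\beta,i}|$, $i$ and $\prod_j(2j)^{\beta_j}$ are at most $\varepsilon^{-C}$. In particular, $|\beta|\le C\log(1/\varepsilon)$.*

*Proof.* Since $G_0$ is Lipschitz on $\mathcal F$, we may set all but finitely many $\xi_j$ to zero at a cost of $\varepsilon/2$. The estimates below do not depend on how many coordinates remain.

Choose $1<t<s-1$ and put $\omega_j=1+cj^t$, with $c$ so small that $\sqrt2\sum_jj^{-s}(\omega_j-1)<\delta_0$. Then $G_0$ is bounded and holomorphic on the product of the Bernstein ellipses with parameters $\omega_j$. Its Chebyshev coefficients thus satisfy $\|c_\beta\|_{H^1}\le C\,2^{|\operatorname{supp}\beta|}\omega^{-\beta}$. For $1/t<u<1$,
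$$\sum_\beta2^{|\operatorname{supp}\beta|}\omega^{-u\beta}\le\prod_{j\ge1}\Big(1+\frac2{\omega_j^u-1}\Big)<\infty .$$

Keep the indices with $\omega^\beta\le T$, and project their coefficients onto $\mathcal T_T$. There are at most $CT^u$ such indices, and the error is at most $CT^{u-1}$. Since $2j\le\omega_j^C$, each retained index satisfies $\prod_j(2j)^{\beta_j}\le T^C$.

Finally, expand in monomials. This stays inside the same index set, and the coefficients of each Chebyshev polynomial have absolute sum at most $3^{|\beta|}\le T^C$. Take $T=\lceil\varepsilon^{-C}\rceil$. $\square$

**Lemma B.5.** *In a standard architecture with $L\ge2$ and $\sigma_1=\mathrm{ReLU}$, the functions $\xi_j$ and $e_j(x)$ are linear functionals of $\psi_2(z)$ of norm at most $(2j)^C$.*

*Proof.* Write $\psi_1=(b_1,u)$, where $u$ lies in a fixed finite-dimensional ball. We use Proposition 5 of Bach (2017). It states that, for some $k$ depending only on the dimension, each $C^k$ function $F$ on the ball belongs to the RKHS of ReLU features with bias, with norm at most $C\|F\|_{C^k}$. By homogeneity, all nondegenerate centered Gaussian weight laws give equivalent norms.

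The vector $u$ contains nonzero multiples of $f(x)$ and of each $(\cos x_i,\sin x_i)$. Using fixed radial cutoffs, extend $e_j(x)$ and $f(x)e_j(x)$ to smooth compactly supported functions of these coordinates. Their $C^k$ norms are at most $C_kj^k$. Both functions are therefore linear functionals of $\phi_1$ of norm at most $Cj^k$. The claim follows from $\xi_j=j^s\int fe_j$. $\square$

Call a bounded feature map *compressible* if, for each $\delta\in(0,1/2)$, its range lies within distance $\delta$ of a subspace of dimension at most $\delta^{-C}$.

**Lemma B.6.** *Let $\psi$ be a bounded feature map with a constant coordinate $b>0$, and let $\phi=\operatorname{erf}(g(\psi))$.*

- *(a) For unit vectors $\theta_1,\dots,\theta_m$, the product $\prod_i\langle\theta_i,\psi\rangle$ is uniformly within $\varepsilon$ of a linear functional of $\phi$ of norm at most $C^m\varepsilon^{-C}$.*
- *(b) If $\psi$ is compressible, then so is $\phi$.*

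*Proof.* Put $v=\psi/\sqrt{1/2+|\psi|^2}$, so that $\sup|v|<1$. The formula of Williams (1996) reads
$$\langle\phi(z),\phi(z')\rangle=\tfrac2\pi\arcsin\langle v(z),v(z')\rangle=\sum_{k\text{ odd}}c_k\langle v(z),v(z')\rangle^k,\qquad c_k\asymp k^{-3/2}.\tag{12}$$
Hence, for odd $k$, a product of $k$ unit functionals of $v$ is a functional of $\phi$ of norm at most $Ck$.

(a) Let $v_0\in[c,1)$ be the coordinate of $v$ corresponding to $b$. Then
$$\prod_i\langle\theta_i,\psi\rangle=b^mv_0^{-m}\prod_i\langle\theta_i,v\rangle .$$
Choose $a\in\{0,1\}$ with $m+a$ odd, and write
$$v_0^{-m}=v_0^a(1-y)^{-(m+a)/2},\qquad y=1-v_0^2\le y_0<1 .$$
Fix $y_1\in(y_0,1)$. By Cauchy's estimate, the $i$-th Taylor coefficient of $(1-y)^{-(m+a)/2}$ is at most $C^my_1^{-i}$. Truncation at order $N$ thus has error at most $C^m(y_0/y_1)^N$. It yields a polynomial in $v_0^2$ whose coefficients have absolute sum at most $C^{m+N}$.

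Every resulting term is a product of an odd number of unit functionals of $v$, with at most $m+1+2N$ factors. Taking $N=\lceil C(m+\log(1/\varepsilon))\rceil$ proves (a).

(b) The map $v$ is compressible. Taking nested sums of its approximating subspaces at dyadic scales gives an orthonormal basis in which $\sum_{j>N}v_j^2\le CN^{-2t}$, uniformly in $z$, for some $t>0$. Then $\sum_jj^tv_j^2\le C$. For small $c$, the weights $\omega_j=1+cj^t$ therefore satisfy $\sum_j\omega_jv_j^2\le1$.

Expanding (12) identifies $\phi$ isometrically with a family $(F_\beta)$, where $F_\beta$ is a constant multiple of $v^\beta$. Moreover,
$$\sum_\beta\omega^\beta F_\beta^2=\tfrac2\pi\arcsin\Big(\sum_j\omega_jv_j^2\Big)\le1 .$$
Dropping the coordinates with $\omega^\beta>\delta^{-2}$ changes $\phi$ by at most $\delta$. The number that remain is at most $\delta^{-4/t}\prod_j(1-\omega_j^{-2/t})^{-1}\le C\delta^{-4/t}$. $\square$

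*Proof of Theorem 3.1, part 4.* The range of $\phi_1$ is a Lipschitz image of a bounded finite-dimensional set, so $\phi_1$ is compressible. The linear step in (1) preserves compressibility, since it involves finitely many bounded convolutions. By Lemma B.6(b) and induction, $\psi_{L+1}$ is compressible. Hence $V_n\le\delta^{-C}/n+\delta^2$ for all $\delta\in(0,1/2)$, and so $V_n=O(n^{-c})$.

By Lemmas B.4 and B.5, each monomial $\xi^\beta e_i$ of $G_\varepsilon$ is a product of $O(\log(1/\varepsilon))$ functionals of $\psi_2$. The product of their norms is at most $\varepsilon^{-C}$. Apply Lemma B.6(a) to each monomial, with accuracy a sufficiently high power of $\varepsilon$. Then $G_\varepsilon$ is uniformly within $\varepsilon$ of a functional of $\psi_3$ of norm at most $\varepsilon^{-C}$.

The case $m=1$ of the same lemma carries this approximation through each remaining layer. Thus $\mathsf D(\varepsilon^{-C})\le C\varepsilon$. Lemma 3.2(c) completes the proof. $\square$

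### B.6 Logarithmic lower bounds

*Proof of Theorem 4.1.* (a) Use (8) with $\ell=2$ and any fixed set $\mathcal S\subset\mathcal Z_0$ of positive measure satisfying (5). For ReLU, $a_m(q_0)^2\asymp m^{-5/2}$ for even $m\ge2$, so $\tau_M(q_0)\ge cM^{-3/2}$.

Because $\psi_2$ is bounded and has a constant positive coordinate, $1-\rho^2\le\delta^2$ implies $|\psi_2(z)-\psi_2(z')|\le C\delta$. Take $\delta=(2N)^{-C}$ with a sufficiently large exponent. By Lemma B.5, this event forces $|\xi_j-\xi_j'|\le1/2$ for all $j\le N$. Its probability is therefore at most $2^{-N}$. With $M=\lceil N/\delta^2\rceil$, we get
$$\iint\rho^{2M}\,d\nu\,d\nu\le2^{-N}+e^{-N}.$$
Taking $N=\lceil2\log_2n\rceil$ in (8) gives $V_n\ge c(\log n)^{-C}$ for large $n$, and hence for all $n\ge2$. Lemma 3.2(a) gives the bound on $\mathcal R_n$.

Suppose that $\mathcal E_n\le(\log n)^{-A}$ for all large $n$, where $A>1$. The same lemma gives $\mathsf N(t)=O\big(t^{-1}\log^{-A}(1/t)\big)$, so $V_n=O\big((\log n)^{1-A}\big)$. This is impossible for large $A$.

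(b) By Lemma B.1, $\varepsilon_M\le C(B+1)^de^{-c\sqrt M}$. In (11), take $M=\lceil C\log^2(n(B+2))\rceil$ with a sufficiently large constant. Then $\varepsilon_M\le c$, and the second term is at most half the first. No constant in (11) depends on $B$, so the claim follows. $\square$

### B.7 Finite width

**Lemma B.7.** *Let $\sigma$ be Lipschitz and non-affine. Every 1-Lipschitz $F:[-1,1]\to[-1,1]$ is uniformly within $\varepsilon$ of a sum $c_0+\sum_ic_i\sigma(a_it+b_i)$ in which the number of terms and the magnitudes of all parameters are at most $\varepsilon^{-C}$.*

*Proof.* Let $H$ be the Hilbert transform. Since $\sigma$ is not a polynomial, its Fourier transform is not supported at the origin. There is therefore a real Schwartz function $\zeta$ with $\hat\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$ and, after translation, $(\sigma*H\zeta)(0)\ne0$.

Put $u=\sigma*\zeta$. All moments of $\zeta$ vanish and $\sigma$ is Lipschitz, so $u$, $u'$ and a primitive of $u$ are bounded. Consider the odd function
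$$\Theta(t)=\int_0^1\frac{u(at)-u(-at)}a\,da=\int_0^t\frac{u(y)-u(-y)}y\,dy .$$
It tends to $\Theta_\infty=-\pi(\sigma*H\zeta)(0)\ne0$ as $t\to\infty$. Integration by parts bounds the error by $C/t$.

In the identity $F(t)=F(-1)+\int_{-1}^1\mathbf 1_{\{t>y\}}\,dF(y)$, replace the indicator by $\frac12+\Theta(\lambda(t-y))/(2\Theta_\infty)$. The uniform error is $O(\lambda^{-1}\log\lambda)$, and we take $\lambda=\varepsilon^{-C}$.

Now discard the range $a<\varepsilon^C$, truncate the convolution with $\zeta$ at $\varepsilon^{-C}$, and replace the integrals by Riemann–Stieltjes sums. The remaining domains, integrands and Lipschitz constants are polynomially bounded in $1/\varepsilon$. A polynomially small mesh therefore suffices. $\square$

*Proof of Theorem 4.2.* **Approximation.** We first approximate $G_\varepsilon$ from Lemma B.4 by an FNO whose width and weights are at most $\varepsilon^{-C}$. Each intermediate approximation is taken to a sufficiently high power of $\varepsilon$.

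As in Lemma B.5, $e_j(x)$ and $f(x)e_j(x)$ extend to compactly supported functions of $v^0$ with $C^k$ norms at most $C_kj^k$. For $j\le\varepsilon^{-C}$, their Fourier series on a fixed box approximate them by polynomially many sinusoids of linear forms in $v^0$. By Lemma B.7 and rescaling, the first layer can approximate all these sinusoids. Using point-wise weights and spatial means, a second-layer pre-activation can then approximate any required linear combination of the $e_i(x)$ and the $\xi_j$.

Each monomial of $G_\varepsilon$ is a product of $m=O(\log(1/\varepsilon))$ such quantities, each bounded by $\sqrt2$. Use the polarization identity
$$y_1\cdots y_m=\frac{m^m}{m!}\sum_{\epsilon\in\{\pm1\}^m}\epsilon_1\cdots\epsilon_m\Big(\frac1{2m}\sum_i\epsilon_iy_i\Big)^m .$$
Both $2^m$ and $m^m/m!$ are at most $\varepsilon^{-C}$. By Lemma B.7, the second layer can approximate all these powers. Any further hidden layers approximate the identity on $[-\varepsilon^{-C},\varepsilon^{-C}]$, by the same lemma.

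Take $\varepsilon=J^{-c}$ with $c$ small. For large $J$, the network has width at most $J$ and weights at most $J^{1/4}$. Its standardized parameter vector $\vartheta_*$ thus has entries in $[-J/2,J/2]$, and $\|G_{\vartheta_*}-G_0\|_\nu\le CJ^{-c}$.

**Posterior risk.** There are at most $CJ^2$ standardized parameters $\vartheta$, each in $[-J,J]$. On this cube, $G_\vartheta(z)$ is bounded by $J^C$ and is $J^C$-Lipschitz in $\vartheta$, uniformly in $z$. The log-likelihood ratio against $G_0$ is
$$\Lambda_n(\vartheta)=\sum_{i\le n}\Big(\langle G_\vartheta(f_i)-G_0(f_i),\dot W_i\rangle-\tfrac12\|G_\vartheta(f_i)-G_0(f_i)\|_2^2\Big).$$
The process $X_\vartheta=\Lambda_n(\vartheta)/n+\frac12\|G_\vartheta-G_0\|_\nu^2$ is centered and sub-Gaussian with scale $CJ^Cn^{-1/2}$. Its increments are sub-Gaussian with scale $CJ^Cn^{-1/2}|\vartheta-\vartheta'|$. Dudley's inequality gives
$$\mathbb E\sup_\vartheta|X_\vartheta|\le CJ^{C_1}n^{-1/2},$$
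where $C_1\ge2$ depends only on the architecture.

Let $\Pi$ be the prior. By the Gibbs variational principle, the posterior minimizes $\mathrm{KL}(Q\|\Pi)-\int\Lambda_n\,dQ$ over probability measures $Q$. Take $Q$ to be $\Pi$ conditioned on a cube of side $J^{-C}$ about $\vartheta_*$. Then $\mathrm{KL}(Q\|\Pi)\le CJ^4$, and $\|G_\vartheta-G_0\|_\nu\le CJ^{-c}$ on that cube. Hence
$$\tfrac12\mathcal R_n\le\tfrac12\int\|G_\vartheta-G_0\|_\nu^2\,dQ+\frac{\mathrm{KL}(Q\|\Pi)}n+2\,\mathbb E\sup_\vartheta|X_\vartheta|\le C\Big(J^{-2c}+\frac{J^4}n+\frac{J^{C_1}}{\sqrt n}\Big).$$
For $J=\lceil n^\gamma\rceil$ with $0<\gamma<\gamma_0:=1/(2C_1)$, all three terms decay algebraically. $\square$
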